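\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{thmtools, thm-restate}
\usepackage{float, array, fullpage}
\newcolumntype{P}[1]{>{\centering\arraybackslash}p{#1}}
\usepackage[hypertexnames=false,colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\Adv}{\mathsf{Adv}^{\pm}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\zone}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
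\allowdisplaybreaks

\title{Complexity of learning column-permuted twin-free graphs\\ via edge queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a bipartite graph is known up to a relabeling of its vertices, and has to be recovered by querying entries of its bipartite adjacency matrix. Mande, Sanyal and Zamaraev studied this problem for matchings and half graphs, and asked about other graphs. We determine its deterministic, randomized and quantum query complexity, up to absolute constant factors, whenever only one side is relabeled and the vertices on that side have distinct neighborhoods. Equivalently, the input is a hidden column permutation of a known 0-1 matrix $A$ with distinct columns.
\begin{itemize}
    \item For every such $A$, it is classically optimal, up to a constant factor, to run one fixed decision tree on each column. In particular, randomness saves at most a constant factor.
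    \item For every such $A$, the quantum complexity $\sQ$ is within a constant factor of the value of a semidefinite program of size polynomial in that of $A$. We deduce that $O(\sQ^{4/3})$ deterministic queries suffice. Matchings attain this bound.
    \item For every such $A$, and in all three models, computing just the sign of the hidden permutation is as hard as learning the whole graph, up to a constant factor.
    \item The relations between the models fail when both sides are relabeled. For infinitely many $n$ we construct a twin-free $n \times n$ matrix with randomized complexity $\Theta(n \log n)$ and deterministic complexity $n^{2-o(1)}$, and another with quantum complexity $O(n \log n)$ and randomized complexity $n^{2-o(1)}$.
\end{itemize}
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}
In a graph learning problem, an algorithm has to recover a hidden member of a known family of graphs from as few observations as possible. The simplest observation is an \emph{edge query}, which reveals whether two given vertices are adjacent. A natural family to consider is the set of relabelings of one fixed graph: the shape of the network is known, and the task is to find out which vertex plays which role.

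Mande, Sanyal and Zamaraev~\cite{MSZ25} studied this problem for two bipartite graphs with $n$ vertices on each side. The following is known about them.
\begin{itemize}
    \item \emph{Matchings.} Here the bipartite adjacency matrix is a column permutation of the identity matrix $I_n$. The deterministic and randomized complexities are $\Theta(n^2)$~\cite{MSZ25}, and the quantum complexity is $\Theta(n^{1.5})$~\cite{AGLNWW21}.
    \item \emph{Column-permuted half graphs.} Here the matrix is a column permutation of the lower triangular all-ones matrix $L_n$. The deterministic and randomized complexities are $\Theta(n \log n)$~\cite{MSZ25}. The same bound was conjectured in~\cite{MSZ25} for quantum algorithms. A proof, by a spectral adversary on column exchanges, was recently reported in~\cite[Section~10.33.36]{Sen26}.
    \item \emph{Half graphs.} Here both the rows and the columns of $L_n$ are permuted. The randomized and quantum complexities are $\Theta(n \log n)$~\cite{GJ24,MSZ25}. The deterministic complexity is left between $\Omega(n \log n)$ and $O(n^2)$ in~\cite{MSZ25}, whose authors could not verify an $O(n \log n)$ bound claimed in~\cite{KMS98}.
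\end{itemize}

In the first two cases, the best algorithms identify the columns one at a time, and randomness does not help. It is not clear that this should be a general rule. Each column occurs exactly once, so a query to one column carries information about all the others. An algorithm can also interleave its work on different columns and abandon those that turn out to be expensive.

The concluding section of~\cite{MSZ25} points out that its arguments rely on the structure of the two graphs, and asks what can be done for other classes. We prove a lower bound that is tight, up to a constant factor, for the column permutations of \emph{every} matrix with distinct columns. We then give examples showing that its consequences do not extend to repeated columns or to permutations of both sides.

\subsection{Our results, techniques, and comparison with prior work}
For an $m \times n$ 0-1 matrix $A$, let $\cC(A)$ be the set of matrices obtained by permuting the columns of $A$, and let $\cH(A)$ be the set obtained by permuting both its rows and its columns. We write $\sD$, $\sR$ and $\sQ$ for deterministic, bounded-error randomized and bounded-error quantum query complexity. Applied to a family of matrices, these denote the cost of learning a hidden member of the family. We call $A$ \emph{twin-free} if its rows are distinct and its columns are distinct.

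If the columns of $A$ are distinct, then each $M \in \cC(A)$ arises from a unique permutation, and we write $\sgn_A(M) \in \{-1,1\}$ for the sign of that permutation. All constants hidden by asymptotic notation in this paper are absolute. In particular, they do not depend on $A$, $m$ or $n$.

\subsubsection{Column-permuted graphs}
Our bounds are stated in terms of two parameters, both of which concern the identification of a single column. Let $X \subseteq \zone^m$ be the set of columns of $A$. The first parameter is
\[
\Tree(A) = \min_{\tau} \sum_{x \in X} (\text{number of queries made by $\tau$ on $x$}),
\]
where $\tau$ ranges over the decision trees that identify an unknown $x \in X$ by querying its bits. This is the objective of the classical optimal decision tree problem~\cite{HR76}.

\begin{restatable}{theorem}{mainClassical}\label{thm:classical}
For every 0-1 matrix $A$ with $n \geq 2$ columns, all distinct, each of
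\[
\sD(\cC(A)), \qquad \sR(\cC(A)), \qquad \sD(\sgn_A), \qquad \sR(\sgn_A)
\]
is $\Theta(\Tree(A))$.
\end{restatable}

For the second parameter, let $\Delta_i$ be the $X \times X$ 0-1 matrix with $\Delta_i(x,y) = 1$ exactly when $x_i \neq y_i$. Writing $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm, define
\[
\SDP(A) = \max\Big\{ \sum_{x,y \in X} \Gamma(x,y) \;:\; \|\Gamma \circ \Delta_i\| \leq 1 \text{ for all } i \in [m] \Big\},
\]
where $\Gamma$ ranges over the real symmetric $X \times X$ matrices with zero diagonal. Negative entries are allowed. This is the general adversary bound for identifying one column, with the distribution on inputs fixed to be uniform, and multiplied by $n$.

\begin{restatable}{theorem}{mainQuantum}\label{thm:quantum}
For every 0-1 matrix $A$ with $n \geq 2$ columns, all distinct, both $\sQ(\cC(A))$ and $\sQ(\sgn_A)$ are $\Theta(\SDP(A))$.
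\end{restatable}

The general adversary bound~\cite{HLS07,LMRSS11} also characterizes $\sQ(\cC(A))$, but it optimizes over $n! \times n!$ matrices. Theorem~\ref{thm:quantum} replaces these by $n \times n$ matrices, so $\sQ(\cC(A))$ can be approximated within a constant factor in time polynomial in $m$ and $n$.

The known quantum lower bounds for $\cC(I_n)$ and $\cC(L_n)$ are special cases. For $I_n$, setting all off-diagonal entries of $\Gamma$ to $1/\sqrt{n-1}$ gives $\Omega(n^{1.5})$. For $L_n$, the weights $\Gamma(j,j') = 1/(\pi|j-j'|)$ from ordered search~\cite{HNS02} are feasible by Hilbert's inequality, and give $\Omega(n \log n)$. For matchings, it was also known that the lower bounds hold for recovering the $n$ parities of the matched neighbors~\cite{AGLNWW21,MSZ25}. Our bounds hold for a single output bit.

Matchings have quantum complexity $\Theta(n^{1.5})$ and classical complexity $\Theta(n^2)$. By comparing the two parameters, we show that no matrix with distinct columns gives a larger separation.

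\begin{restatable}{theorem}{mainSpeedup}\label{thm:speedup}
For every 0-1 matrix $A$ with $n \geq 2$ columns, all distinct,
\[
\sD(\cC(A)) = O\big(\sQ(\cC(A))^{4/3}\big).
\]
\end{restatable}

For comparison, arbitrary classes of $N$-bit strings satisfy $\sD = O(\sQ^3 \log N)$~\cite{SG04}, and this is tight~\cite{AGM26}.

We prove the classical and quantum lower bounds by the same three steps.
\begin{enumerate}
    \item Suppose that $q$ queries determine the sign of a permutation of $s$ columns. We run the algorithm on $s$ \emph{independent} random columns, which form a permutation with probability at least $e^{-s}$. The correlation with the sign is governed by a determinant. From this we extract an algorithm that guesses one random column, with a small constant probability, using $O(q/s+1)$ queries.
    \item A typical guess can be checked with $O(1)$ further queries, because few other columns are likely to produce it. Hence a constant fraction of the columns can be recognized reliably.
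    \item We remove these columns and repeat. Charging every round to the whole problem would lose a factor of $\log n$. We avoid this by working with the easiest half of the remaining columns, which lets us charge the rounds to sets with bounded overlap.
\end{enumerate}

The first step is a direct product argument, and it adapts existing tools. Its classical version uses the discounted scores of Ben-David and Blais~\cite{BB25}; see also Drucker~\cite{Dru12}. Its quantum version uses the potential of the multiplicative adversary method~\cite{Spa08,LR13} and the catalyst construction of Belovs and Yolcu~\cite{BY23}. The closest quantum work is that of Ben-David and Ebtehaj~\cite{BE26}, who combine similar tools to characterize distributional direct products. These theorems concern independent instances. For our problem, an argument of that kind only controls the cost of guessing a small fraction of the columns, which can be far below $\Tree(A)/n$ or $\SDP(A)/n$. What we add is the use of determinants to handle the sign, and the second and third steps.

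\subsubsection{Graphs with both sides permuted}
If randomness were equally useless for $\cH(A)$, then the randomized algorithm of~\cite{GJ24} would settle the deterministic complexity of half graphs. We show that there is no such general principle. Almost the whole gap between $n \log n$ and $n^2$ occurs for a twin-free graph, and the exponent $4/3$ of Theorem~\ref{thm:speedup} fails as well.

\begin{restatable}{theorem}{mainTwoSided}\label{thm:two-sided}
For infinitely many $n$ there are twin-free $n \times n$ 0-1 matrices $A$ and $A'$ with
\begin{align*}
\sR(\cH(A)) &= \Theta(n \log n), & \sD(\cH(A)) &= \Omega\big(n^2 / 2^{5\sqrt{\log n}}\big),\\
\sQ(\cH(A')) &= O(n \log n), & \sR(\cH(A')) &= \Omega\big(n^2 / 2^{2\sqrt{\log n}}\big).
\end{align*}
\end{restatable}

If twins are allowed, such gaps are easy to obtain: take a star with $n/2$ leaves, or a single edge, and add isolated vertices. The difficulty is that the edges which make vertices cheap to tell apart tend to reveal where the star is. We tell the vertices apart using a tree. The tree is cheap to learn, but it has enough automorphisms to move the star away from any small set of queries.

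The assumption of distinct columns in Theorem~\ref{thm:classical} is also needed. In Appendix~\ref{app:twins} we give a matrix with repeated columns for which $\sD(\cC(A))/\sR(\cC(A))$ is unbounded. Table~\ref{table:bounds} summarizes the main results.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|P{.37\textwidth}|P{.16\textwidth}|P{.16\textwidth}|P{.16\textwidth}|}
\hline
Problem & Deterministic & Randomized & Quantum\\
\hline\hline
$\cC(A)$ or $\sgn_A$, for every $A$ with distinct columns & $\Theta(\Tree(A))$ & $\Theta(\Tree(A))$ & $\Theta(\SDP(A))$\\
\hline
$\cH(A)$, for $A$ from Theorem~\ref{thm:two-sided} & $n^{2-o(1)}$ & $\Theta(n \log n)$ & $O(n \log n)$\\
\hline
$\cH(A')$, for $A'$ from Theorem~\ref{thm:two-sided} & $n^{2-o(1)}$ & $n^{2-o(1)}$ & $O(n \log n)$\\
\hline
\end{tabular}
\caption{\label{table:bounds}The edge query bounds of Theorems~\ref{thm:classical}, \ref{thm:quantum} and~\ref{thm:two-sided}.}
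\end{table}

\subsection{Organization}
Section~\ref{sec:prelims} fixes notation and collects the tools we need. Section~\ref{sec:column} contains the proofs of Theorems~\ref{thm:classical}, \ref{thm:quantum} and~\ref{thm:speedup}, and Section~\ref{sec:two-sided} contains the proof of Theorem~\ref{thm:two-sided}. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelims}
We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $[n]$ for $\{1,\dots,n\}$. The all-ones matrix of the appropriate size is $J$. For symmetric matrices, $V \preceq W$ means that $W - V$ is positive semidefinite. We often use the bound $s! \geq (s/e)^s$.

\subsection{Query complexity}
Let $f$ be a function on a set $\cD \subseteq \zone^N$. Then $\sD(f)$, $\sR(f)$ and $\sQ(f)$ denote the worst-case numbers of queries needed to compute $f$, where randomized and quantum algorithms may err with probability $1/3$ on each input. A quantum query to $x$ is the unitary $\ket{i}\ket{b} \mapsto \ket{i}\ket{b \oplus x_i}$. It acts as the phase $(-1)^{x_i}$ when the last qubit is $\ket{-}$, and as the identity when that qubit is $\ket{+}$. An algorithm designed for $\cD$ can be run on any string in $\zone^N$, and we will do so several times.

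Define the $\cD \times \cD$ matrices $\Delta_i$ as in the introduction. An \emph{adversary matrix} for $f$ is a real symmetric $\cD \times \cD$ matrix $\Gamma$ with $\Gamma(x,y) = 0$ whenever $f(x) = f(y)$. Let $\Adv(f)$ be the largest norm of an adversary matrix that satisfies $\|\Gamma \circ \Delta_i\| \leq 1$ for all $i \in [N]$.

\begin{theorem}[\cite{HLS07,LMRSS11}]\label{thm:adv}
For every $\cD \subseteq \zone^N$ and every function $f$ from $\cD$ to a finite set, $\sQ(f) = \Theta(\Adv(f))$.
\end{theorem}

We also use the following standard form of weak duality.

\begin{lemma}\label{lem:dual}
Let $v_{x,i}$, for $x \in \cD$ and $i \in [N]$, be real vectors such that $\sum_{i : x_i \neq y_i} \langle v_{x,i}, v_{y,i} \rangle = 1$ whenever $f(x) \neq f(y)$. Then $\Adv(f) \leq \max_x \sum_i \|v_{x,i}\|^2$.
\end{lemma}
\begin{proof}
For a feasible adversary matrix $\Gamma$ and a real unit vector $a$,
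\[
|a^\top \Gamma a| = \Big| \sum_i \sum_{x,y} (\Gamma \circ \Delta_i)(x,y) \langle a_x v_{x,i}, a_y v_{y,i} \rangle \Big| \leq \sum_x a_x^2 \sum_i \|v_{x,i}\|^2. \qedhere
\]
\end{proof}

\subsection{Hidden column permutations}
Learning a member of a family of matrices means computing the identity function on that family, with queries to matrix entries.

We identify a matrix with distinct columns with its set of columns. Thus, for a nonempty $Y \subseteq \zone^m$, the family $\cC(Y)$ consists of the $|Y|!$ matrices that list $Y$ in some order, and $\Tree(Y)$ and $\SDP(Y)$ are defined as before. We measure $\sgn_Y$ relative to the lexicographic order on $Y$. A different reference order changes it only by a global sign.

The cost of computing the sign is superadditive up to a constant factor. The proof is a standard direct sum argument; for the quantum part compare~\cite{ACLT10}.

\begin{lemma}\label{lem:sum}
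Let $\sC \in \{\sR,\sQ\}$, and let $Y_1,\dots,Y_r$ be disjoint nonempty subsets of $X \subseteq \zone^m$. Then $\sum_{k} \sC(\sgn_{Y_k}) = O(\sC(\sgn_X))$. In particular, $\sC(\sgn_X) = \Omega(|X|)$ if $|X| \geq 2$.
\end{lemma}
\begin{proof}
Consider the inputs $(M_1 | \cdots | M_r | M')$, where $M_k \in \cC(Y_k)$ and $M'$ is a fixed list of the remaining columns. On these inputs, $\sgn_X$ equals $\prod_k \sgn_{Y_k}(M_k)$ up to a known global sign.

Take an optimal randomized algorithm for $\sgn_X$. Let $q_k$ be its expected number of queries to the $k$th block when the blocks are independent and uniform, so that $\sum_k q_k \leq \sR(\sgn_X)$. To compute $\sgn_{Y_k}(M)$, apply a uniformly random column permutation to $M$, use the result as the $k$th block, sample the other blocks, and simulate the algorithm. Multiplying its output by the known signs gives $\sgn_{Y_k}(M)$ with probability at least $2/3$. Abort if the simulation tries to make more than $12 q_k$ queries to $M$. By Markov's inequality the success probability is still at least $7/12$. A majority vote over constantly many runs gives $\sR(\sgn_{Y_k}) = O(q_k)$.

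In the quantum case, let $\Gamma_k$ be an optimal adversary matrix for $\sgn_{Y_k}$, negated if necessary so that its norm is its largest eigenvalue. Put $\Gamma = \sum_k I \otimes \dots \otimes \Gamma_k \otimes \dots \otimes I$. A nonzero entry of $\Gamma$ joins two inputs that differ in exactly one block and have opposite signs there. So $\Gamma$, padded with zeros, is an adversary matrix for $\sgn_X$, and its norm is $\sum_k \|\Gamma_k\|$. For a position $p$ in the $k$th block we have $\Gamma \circ \Delta_p = I \otimes \dots \otimes (\Gamma_k \circ \Delta_p) \otimes \dots \otimes I$, which has norm at most 1. Now apply Theorem~\ref{thm:adv}.

For the last statement, take $\lfloor |X|/2 \rfloor$ disjoint pairs. Each of them needs at least one query.
\end{proof}

\section{Learning column-permuted graphs}\label{sec:column}
The main results of this section are the two characterizations, which we restate.

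\mainClassical*
\mainQuantum*

Throughout the section, $X \subseteq \zone^m$ is the set of columns of $A$. Learning the matrix determines its sign, and $\sR \leq \sD$. It therefore suffices to bound $\sD(\cC(X))$ and $\sQ(\cC(X))$ from above, and $\sR(\sgn_X)$ and $\sQ(\sgn_X)$ from below.

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
$\sD(\cC(X)) \leq \Tree(X)$ and $\sQ(\cC(X)) = O(\SDP(X))$.
\end{lemma}
\begin{proof}
For the first bound, run an optimal tree on every column. Each $x \in X$ occurs once, so the total cost is $\Tree(X)$.

For the second bound, note that $\Gamma \circ \Delta_i$ is the matrix of a weighted bipartite graph, so its spectrum is symmetric about zero. The constraints of $\SDP(X)$ can therefore be written as $\Gamma \circ \Delta_i \preceq I$. The point $\Gamma = 0$ is strictly feasible. The value is finite, since the columns are distinct and hence a feasible $\Gamma$ has entries in $[-1,1]$. By strong duality there are real positive semidefinite matrices $W_1,\dots,W_m$ with
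\begin{equation}\label{eq:dual}
\sum_i W_i \circ \Delta_i = J - I, \qquad \sum_i \tr W_i = \SDP(X).
\end{equation}
Write $W_i(x,y) = \langle v_{x,i}, v_{y,i} \rangle$. For $M \in \cC(X)$ with columns $x^1,\dots,x^n$, put
\[
w_{M,(i,j)} = \ket{x^1,\dots,x^{j-1}} \otimes v_{x^j,i}.
\]
Let $M \neq M'$, and sum $\langle w_{M,(i,j)}, w_{M',(i,j)} \rangle$ over the positions where they differ. The first column in which they differ contributes 1, by~\eqref{eq:dual}. Later columns contribute 0, because the first tensor factors are orthogonal. Also $\sum_{i,j} \|w_{M,(i,j)}\|^2 = \SDP(X)$ for every $M$. Lemma~\ref{lem:dual} and Theorem~\ref{thm:adv} complete the proof.
\end{proof}

\subsection{Guessing one column classically}
We say that an algorithm \emph{guesses $Y$ with probability $\alpha$} if, given query access to a uniformly random $y \in Y$, it outputs $y$ with probability at least $\alpha$.

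\begin{lemma}\label{lem:guess-classical}
Let $Y \subseteq \zone^m$ have size $s \geq 2$, and let $q = \sR(\sgn_Y)$. Some deterministic decision tree of depth at most $4q/s$ guesses $Y$ with probability $1/400$.
\end{lemma}
\begin{proof}
Put $\theta = e^{-s/q}$. For $S \subseteq Y$ define
\[
z(S) = \max_\tau \sum_{\ell \text{ leaf of } \tau} \theta^{\mathrm{depth}(\ell)} \sqrt{|S_\ell|},
\]
where $\tau$ ranges over decision trees on $m$ bits, and $S_\ell$ is the set of strings in $S$ that reach $\ell$. The maximum exists, because removing a repeated query does not decrease the sum. The tree with no queries, and the trees that begin by querying bit $i$, give
\begin{equation}\label{eq:z}
z(S) \geq \sqrt{|S|}, \qquad z(S) \geq \theta \big( z(\{y \in S : y_i = 0\}) + z(\{y \in S : y_i = 1\}) \big).
\end{equation}

By averaging, there is a deterministic tree $\cA$ of depth at most $q$, with outputs in $\{-1,1\}$, such that $\sum_{M \in \cC(Y)} \cA(M) \sgn_Y(M) \geq s!/3$. For a node $v$ of $\cA$ and $j \in [s]$, let $S^v_j$ be the set of strings in $Y$ that agree with the answers received in column $j$ on the path to $v$. Put $\Phi(v) = \prod_j z(S_j^v)$.

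For a leaf $v$, let $B_v$ be the $s \times s$ matrix whose $j$th column is the indicator vector of $S_j^v$. The matrices of $\cC(Y)$ that reach $v$ correspond to the nonzero terms in the expansion of $\det B_v$, so their signs add up to $\det B_v$. Hence $\sum_v |\det B_v| \geq s!/3$. By Hadamard's inequality and~\eqref{eq:z},
\[
|\det B_v| \leq \prod_j \sqrt{|S_j^v|} \leq \Phi(v).
\]
A query splits only one of the sets $S_j^v$. So~\eqref{eq:z} gives $\Phi(v) \geq \theta(\Phi(v_0) + \Phi(v_1))$ at every internal node $v$ with children $v_0$ and $v_1$. Therefore
\[
z(Y)^s = \Phi(\mathrm{root}) \geq \theta^q \sum_{v \text{ leaf}} \Phi(v) \geq e^{-s} s!/3,
\]
and $z(Y) \geq s/(\sqrt{3} e^2) > s/13$.

Let $\tau$ attain $z(Y)$. Since $\sum_\ell \sqrt{|Y_\ell|} \leq s$, its leaves of depth more than $4q/s$ contribute at most $e^{-4} s < s/52$. Suppose that $t$ of the other leaves have $Y_\ell \neq \emptyset$. By Cauchy--Schwarz they contribute at most $\sqrt{ts}$. Thus $\sqrt{ts} \geq 3s/52$, and $t \geq s/400$. Truncate $\tau$ at depth $\lfloor 4q/s \rfloor$, and label each of these $t$ leaves by a string of $Y$ that reaches it.
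\end{proof}

\subsection{Guessing one column quantumly}
In this subsection we fix $Y \subseteq \zone^m$ of size $s \geq 2$, and put
\[
q = \sQ(\sgn_Y), \qquad \eps = \frac{s}{2q}, \qquad u = \frac{1}{\sqrt{s}} \sum_{y \in Y} \ket{y}.
\]
For $i \in [m]$, let $Z_i$ be the diagonal $Y \times Y$ matrix with entries $(-1)^{y_i}$. We first show that an algorithm for the sign implies an inequality for determinants.

\begin{lemma}\label{lem:det}
Let $V$ be a real positive definite $Y \times Y$ matrix such that $Z_i V Z_i \preceq (1+\eps) V$ for all $i \in [m]$. Then $(\det V)^{1/s} \leq 25\, u^\top V u$.
\end{lemma}
\begin{proof}
Take a $q$-query algorithm for $\sgn_Y$ with initial state $\psi_0$. We may assume that its final measurement is projective. Run the algorithm without measuring, multiply the state by the output in $\{-1,1\}$ coherently, and run the algorithm backwards. This takes $2q$ queries. Let $\psi_M$ be the final state on input $M$. Then $\langle \psi_0, \psi_M \rangle$ is the expected output of the original algorithm, so
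\begin{equation}\label{eq:phase}
\sgn_Y(M) \langle \psi_0, \psi_M \rangle \geq 1/3 \qquad \text{for all } M \in \cC(Y).
\end{equation}

We run this procedure on the uniform superposition of all $M \in Y^s$, including those with repeated columns. The joint state $\Psi$ of the input and the algorithm starts as $u^{\otimes s} \otimes \psi_0$ and ends as $s^{-s/2} \sum_{M \in Y^s} \ket{M} \otimes \psi_M$. Consider the potential $\langle \Psi, (V^{\otimes s} \otimes I) \Psi \rangle$. It starts at $(u^\top V u)^s$, and unitaries on the algorithm's registers do not change it.

Write the answer qubit in the basis $\ket{+}, \ket{-}$. A query is then block diagonal with respect to the basis states of the algorithm. Each block is either the identity, or $Z_i$ acting on the $j$th factor of the input register, for some position $(i,j)$. By the hypothesis on $V$, a query multiplies the potential by at most $1+\eps$. The final potential is therefore at most
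\[
(1+\eps)^{2q} (u^\top V u)^s \leq e^s (u^\top V u)^s.
\]

On the other hand, the antisymmetric unit vector $a = (s!)^{-1/2} \sum_{M \in \cC(Y)} \sgn_Y(M) \ket{M}$ satisfies $V^{\otimes s} a = (\det V)\, a$. Since $V^{\otimes s} \otimes I$ is positive definite, \eqref{eq:phase} shows that the final potential is at least
\[
\det V \cdot |\langle a \otimes \psi_0, \Psi \rangle|^2 \geq \det V \cdot \frac{s!}{9 s^s} \geq \frac{\det V}{9 e^s}.
\]
Hence $(\det V)^{1/s} \leq 9^{1/s} e^2\, u^\top V u$, and $9^{1/s} e^2 \leq 3e^2 < 25$.
\end{proof}

\begin{lemma}\label{lem:guess-quantum}
Some quantum algorithm with $\lceil 200 q/s \rceil$ queries guesses $Y$ with probability $1/100$.
\end{lemma}
\begin{proof}
We first find a suitable Gram matrix for the final states, and then build the algorithm.

\paragraph*{The Gram matrix:} Let $0 < \delta \leq 1$. For real positive semidefinite $Y \times Y$ matrices $W_1,\dots,W_m$, put
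\[
G = J + \delta I + \sum_i \big( Z_i W_i Z_i - (1+\eps) W_i \big).
\]
We have $\tr G = (1+\delta)s - \eps \sum_i \tr W_i$. So the tuples $(W_i)$ with $G \succeq 0$ satisfy $\sum_i \tr W_i \leq (1+\delta)s/\eps$, and they form a compact set. Choose one that maximizes $\det G$. The zero tuple has $\det G > 0$, so the optimal $G$ is positive definite. Let $V = G^{-1}$.

The derivative of $\ln\det$ at $G$ in a direction $E$ is $\tr(VE)$. We apply this to two perturbations.
\begin{itemize}
    \item For any real vector $w$, we may add a small positive multiple of $ww^\top$ to $W_i$. Optimality gives $w^\top (Z_i V Z_i - (1+\eps)V) w \leq 0$. Thus $V$ satisfies the hypothesis of Lemma~\ref{lem:det}.
    \item We may multiply all the $W_i$ by a common factor on either side of 1. Optimality gives $\tr(V(G - J - \delta I)) = 0$, so $\tr(VJ) \leq s$. Since $J = s\,uu^\top$, this says that $u^\top V u \leq 1$.
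\end{itemize}
By Lemma~\ref{lem:det}, $\det G \geq 25^{-s}$.

Now let $\delta \to 0$ along a sequence on which the optimal tuples converge. Keep the names $W_i$ and $G$ for the limits, and put $H = G + \eps \sum_i W_i \succeq G$. Then
\begin{equation}\label{eq:gram}
J + \sum_i Z_i W_i Z_i = H + \sum_i W_i, \qquad \sum_i \tr W_i \leq \frac{s}{\eps}, \qquad \frac{\tr H^{1/2}}{s} \geq (\det H)^{1/(2s)} \geq \frac15,
\end{equation}
where the last part uses the inequality of arithmetic and geometric means.

\paragraph*{The algorithm:} We follow the construction of~\cite{BY23}. For $y \in Y$ define
\[
h_y = H^{1/2} \ket{y}, \qquad v_y = \sum_i \ket{i} \otimes W_i^{1/2} \ket{y}, \qquad v'_y = \sum_i (-1)^{y_i} \ket{i} \otimes W_i^{1/2} \ket{y}.
\]
The first part of~\eqref{eq:gram} says that the families $(u \oplus v'_y)_{y \in Y}$ and $(h_y \oplus v_y)_{y \in Y}$ have the same Gram matrix. So one unitary $U$ on $\mathbb{C}^Y \oplus (\mathbb{C}^m \otimes \mathbb{C}^Y)$ maps $u \oplus v'_y$ to $h_y \oplus v_y$ for all $y$.

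Let $t = \lceil 100/\eps \rceil = \lceil 200q/s \rceil$. The algorithm works in the direct sum of $t$ copies of $\mathbb{C}^Y$ and one copy of $\mathbb{C}^m \otimes \mathbb{C}^Y$. In step $k \in [t]$, it uses one query to apply the phases $(-1)^{y_i}$ on the last summand, and then applies $U$ to the $k$th and last summands. On input $y$, these $t$ steps map
\[
t^{-1/2} (u \oplus \dots \oplus u \oplus v_y) \quad \text{to} \quad t^{-1/2} (h_y \oplus \dots \oplus h_y \oplus v_y).
\]
We start instead from the unit vector $t^{-1/2} (u \oplus \dots \oplus u \oplus 0)$, which does not depend on $y$. This changes the final vector by $\|v_y\|/\sqrt{t}$ in norm.

Finally, we measure in the standard basis, and output $z$ if the result is $\ket{z}$ in one of the first $t$ summands. The probability $p_y$ of outputting $y$ satisfies $\sqrt{p_y} \geq H^{1/2}(y,y) - \|v_y\|/\sqrt{t}$. By~\eqref{eq:gram}, the average of $H^{1/2}(y,y)$ over $y \in Y$ is at least $1/5$, and the average of $\|v_y\|^2/t$ is at most $1/(\eps t) \leq 1/100$. So the average of $\sqrt{p_y}$ is at least $1/10$, and the average of $p_y$ is at least $1/100$.
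\end{proof}

\subsection{Lower bounds}
The guesses obtained above may be wrong most of the time. The next lemma makes them reliable on a fixed part of $Y$. For $S \subseteq Y$, let $f_{Y,S}$ be the function on $Y$ given by $f_{Y,S}(y) = y$ for $y \in S$, and $f_{Y,S}(y) = \bot$ otherwise.

\begin{lemma}\label{lem:check}
Suppose that a $t$-query quantum algorithm guesses $Y$ with probability $\alpha = 1/800$. Then there is a set $S \subseteq Y$ with $|S| \geq \alpha|Y|/4$ and $\sQ(f_{Y,S}) = O(t+1)$. The same holds for deterministic algorithms, with $\sD$ in place of $\sQ$.
\end{lemma}
\begin{proof}
Let $P(z \mid y)$ be the probability of output $z$ on input $y$. Fix a constant $c$ such that an event of probability at least $\alpha/2$ occurs at least twice in $c$ independent trials with probability at least $5/6$. Put $\gamma = 1/(6c^2)$. Call $y \in Y$ a \emph{rival} of $z \neq y$ if $P(z \mid y) \geq \gamma$.

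Each $y$ is a rival of at most $1/\gamma$ strings. So at most $\alpha|Y|/4$ strings have more than $4/(\alpha\gamma)$ rivals. Also, at least $\alpha|Y|/2$ strings $z \in Y$ have $P(z \mid z) \geq \alpha/2$. Let $S$ consist of the strings $z \in Y$ that have $P(z \mid z) \geq \alpha/2$ and at most $4/(\alpha\gamma)$ rivals. Then $|S| \geq \alpha|Y|/4$.

Run the guessing algorithm $c$ times. For each $z \in S$ that is output at least twice, and each rival of $z$, query a bit on which the rival differs from $z$. Say that $z$ \emph{passes} if the input agrees with $z$ on all these bits. Output a string that passes if there is one, and $\bot$ otherwise. This takes $ct + O(1)$ queries.

Let the input be $y \in Y$. A string $z \neq y$ can pass only if $y$ is not one of its rivals. So the probability that some $z \neq y$ passes is at most
\[
c^2 \sum_{z \,:\, P(z \mid y) < \gamma} P(z \mid y)^2 \leq c^2 \gamma = 1/6.
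\]
If $y \in S$, then $y$ passes with probability at least $5/6$. The error probability is thus at most $1/3$. If the guessing algorithm is deterministic, then so is the whole procedure, and it never errs.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:classical} and~\ref{thm:quantum}]
By Lemma~\ref{lem:upper}, it remains to show that $\Tree(X) = O(\sR(\sgn_X))$ and $\SDP(X) = O(\sQ(\sgn_X))$. We treat the two cases together. Let $q(Y)$ denote $\sR(\sgn_Y)$ in the classical case and $\sQ(\sgn_Y)$ in the quantum case.

We build a chain $X = Y_0 \supseteq Y_1 \supseteq \cdots$. Given $Y_k \neq \emptyset$, choose $E_k$ to minimize $q(E_k)$ among the subsets of $Y_k$ of size at least $|Y_k|/2$. By Lemma~\ref{lem:guess-classical} or Lemma~\ref{lem:guess-quantum}, some algorithm with $O(q(E_k)/|Y_k| + 1)$ queries guesses $E_k$ with probability $1/400$. (This is trivial if $|E_k| = 1$.) The same algorithm guesses $Y_k$ with probability $1/800$. Lemma~\ref{lem:check} gives a set $S_k \subseteq Y_k$ with $|S_k| \geq |Y_k|/3200$ such that $f_k = f_{Y_k,S_k}$ has query complexity
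\[
t_k = O\big( q(E_k)/|Y_k| + 1 \big).
\]
Here $t_k$ is $\sD(f_k)$ in the classical case and $\sQ(f_k)$ in the quantum case. Put $Y_{k+1} = Y_k \setminus S_k$. Once the chain reaches the empty set, we let all later terms be empty. Sums below range over the $k$ with $Y_k \neq \emptyset$.

Let $r = 3200$. Then $|Y_{k+r}| \leq |Y_k|/2$, so $Y_k \setminus Y_{k+r}$ was one of the candidates for $E_k$. Hence $q(E_k) \leq q(Y_k \setminus Y_{k+r})$. The sets $Y_k \setminus Y_{k+r}$ are disjoint as $k$ ranges over a residue class modulo $r$. Applying Lemma~\ref{lem:sum} to each class gives $\sum_k q(E_k) = O(q(X))$. We also have $\sum_k |Y_k| \leq rn = O(q(X))$, by the last part of that lemma. Therefore
\begin{equation}\label{eq:chain}
\sum_k |Y_k|\, t_k = O(q(X)).
\end{equation}

\paragraph*{Classical case:} To identify $x \in X$, evaluate $f_0, f_1, \dots$ until a value other than $\bot$ appears. The function $f_k$ is evaluated only on strings in $Y_k$. So $\Tree(X) \leq \sum_k |Y_k| t_k$, and~\eqref{eq:chain} finishes the proof.

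\paragraph*{Quantum case:} Evaluating the functions in sequence would accumulate errors, so we decompose the semidefinite program instead. Let $\Gamma$ attain $\SDP(X)$. Let $\Gamma_k$ be its $Y_k \times Y_k$ submatrix, with the $Y_{k+1} \times Y_{k+1}$ block replaced by zeros. Each entry of $\Gamma$ is kept in exactly one $\Gamma_k$.

If $f_k(x) = f_k(y)$, then either $x = y$ or $x,y \in Y_{k+1}$. So $\Gamma_k$ is an adversary matrix for $f_k$. Moreover, $\Gamma_k \circ \Delta_i$ is the difference of two principal submatrices of $\Gamma \circ \Delta_i$, one of them padded with zeros, so its norm is at most 2. Thus $\|\Gamma_k\| \leq 2\Adv(f_k) = O(t_k)$ by Theorem~\ref{thm:adv}. By~\eqref{eq:chain},
\[
\SDP(X) = \sum_k \sum_{x,y \in Y_k} \Gamma_k(x,y) \leq \sum_k |Y_k| \, \|\Gamma_k\| = O(q(X)). \qedhere
\]
\end{proof}

\begin{remark}
Suppose that the row permutations preserving $X$ act transitively on $X$. Then $\sQ(\cC(X)) = \Theta(n \cdot \sQ(\Id_X))$, where $\Id_X$ is the problem of identifying one column. Indeed, $\SDP(X) \leq n \Adv(\Id_X)$ by the definitions. Conversely, averaging a solution of~\eqref{eq:dual} over the group makes $\sum_i W_i(x,x)$ equal to $\SDP(X)/n$ for every $x$, and Lemma~\ref{lem:dual} gives $\Adv(\Id_X) \leq \SDP(X)/n$.
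\end{remark}

\subsection{The largest quantum speedup}
We now compare the two parameters by analyzing the greedy tree. The link between unbalanced splits and quantum lower bounds goes back to Servedio and Gortler~\cite{SG04}.

\mainSpeedup*

\begin{proof}
By Theorems~\ref{thm:classical} and~\ref{thm:quantum}, it suffices to show that $\Tree(X) = O(\sigma^{4/3})$, where $\sigma = \SDP(X)$. Block diagonal choices of $\Gamma$ show that $\SDP$ is monotone under inclusion and superadditive over disjoint sets.

Consider the tree that always queries a bit splitting the remaining candidates as evenly as possible. For an internal node $v$, let $Y_v$ be its set of candidates, and let $b_v \geq 1$ be the size of the smaller part of its split. The cost of the tree is $\sum_v |Y_v|$, summed over internal nodes. On $Y_v$, every $\Delta_i$ has norm at most $\sqrt{b_v |Y_v|}$. Taking $\Gamma = (J-I)/\sqrt{b_v|Y_v|}$ gives $\SDP(Y_v) \geq |Y_v|^{3/2}/(2\sqrt{b_v})$, that is,
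\begin{equation}\label{eq:split}
b_v \geq \frac{|Y_v|^3}{4\,\SDP(Y_v)^2}.
\end{equation}

Fix $j \geq 1$, and consider the nodes with $2^j \leq |Y_v| < 2^{j+1}$. The smaller child of such a node is outside this range. So these nodes form downward paths, and the candidate sets at the tops of the paths are disjoint. Take one path, with top set $Y$. The smaller parts split off along it are disjoint subsets of $Y$. By~\eqref{eq:split}, the path has at most $\min\{2^{j+1},\, 8\,\SDP(Y)^2/4^{j}\}$ nodes. Its contribution to the cost is therefore at most
\[
\min\big\{ 4^{j+1},\; 16\,\SDP(Y)^2/2^{j} \big\}.
\]
This is also at most the geometric mean of the two terms, which is $8\,\SDP(Y)\, 2^{j/2}$.

By superadditivity, all the paths for a given $j$ contribute at most $\min\{8\sigma 2^{j/2},\, 16\sigma^2/2^{j}\}$. Use the first bound when $2^j \leq \sigma^{2/3}$, and the second otherwise. Both geometric series sum to $O(\sigma^{4/3})$.
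\end{proof}

\section{Learning graphs with both sides permuted}\label{sec:two-sided}
This section is devoted to the following separations.

\mainTwoSided*

\subsection{The construction}
Let $d$ be a large integer, and put $k = 2^d$ and $\lambda = k^d = 2^{d^2}$. We view the strings over $[k]$ of length at most $d$ as the nodes of a rooted $k$-ary tree. Its $\lambda$ leaves are the elements of $[k]^d$. Define
\[
F = \big\{ x \in [k]^d : x_1 x_2 \cdots x_d > \lambda e^{-2d} \big\}.
\]
The next lemma shows that $F$ is large, and yet can be moved off any set of at most $\lambda e^{-2d}$ leaves. Its proof uses the familiar device of ordering subtrees by weight.

\begin{lemma}\label{lem:hide}
We have $|F| \geq \lambda/2$. For every set $T$ of at most $\lambda e^{-2d}$ leaves, some automorphism $g$ of the rooted tree satisfies $g(F) \cap T = \emptyset$.
\end{lemma}
\begin{proof}
For a uniformly random leaf $x$, each $\ln(k/x_i)$ is nonnegative and has expectation $\ln k - \frac1k \ln k! \leq 1$. We have $x \notin F$ exactly when $\sum_i \ln(k/x_i) \geq 2d$. By Markov's inequality, this has probability at most $1/2$.

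For the second statement, reorder the children of every node by the number of elements of $T$ below them, largest first. This defines an automorphism $h$. After reordering, the $a$th child of a node holds at most a $1/a$ fraction of the elements held by that node. So every $x \in h(T)$ satisfies $1 \leq |T|/(x_1 \cdots x_d)$, and hence $x \notin F$. Take $g = h^{-1}$.
\end{proof}

Our matrix is assembled from three pieces.
\begin{itemize}
    \item For $h \leq d$, let $B_h$ have rows and columns indexed by the strings over $[k]$ of lengths $1,\dots,h$. An entry is 1 if one of its two strings is a prefix of the other (possibly equal to it). Let $N$ be the order of $B_d$, so $\lambda \leq N \leq 2\lambda$. A node is determined by the leaves below it, so $B_d$ is twin-free.
    \item Let $K$ be an $N \times N$ matrix, indexed like $B_d$, with a single nonzero row. This row is indexed by a leaf, and is the indicator vector of $F$.
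    \item Let $\rho = d^2 + d$. Let $P$ be the matrix of inner products modulo 2 between the nonzero vectors of $\mathbb{F}_2^\rho$. It is twin-free, and each of its rows and columns has $2^{\rho-1}$ ones.
\end{itemize}
Put $n = 2^\rho - 1 + 2N$, and
\[
A = \begin{pmatrix} P & J & 0 \\ J & B_d & K \\ 0 & 0 & B_d \end{pmatrix}.
\]
The matrix $A'$ is defined in the same way, except that $K$ has a single 1, whose row and column are both leaves. We have
\begin{equation}\label{eq:size}
2^d \lambda \leq n \leq 2^{d+1}\lambda, \qquad N = o(n), \qquad d \leq \sqrt{\log n}.
\end{equation}

In both matrices, rows in the three groups have a $1/2 + o(1)$, a $1 - o(1)$ and an $o(1)$ fraction of ones, respectively. So rows in different groups are distinct. Two rows in the same group differ within the diagonal block. The same statements hold for columns, so $A$ and $A'$ are twin-free.

Applying a tree automorphism to both the rows and the columns of the second group changes only the block $K$, and likewise for the third group. Consequently, for every leaf $a$ and every automorphism $g$, the family $\cH(A)$ contains the matrix $A_{a,g}$ in which the nonzero row of $K$ has index $a$ and support $g(F)$, and all other blocks are as above. Similarly, the single 1 in the block $K$ of $A'$ can be moved to any pair of leaves.

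\subsection{Lower bounds}

\begin{lemma}\label{lem:two-lower}
We have $\sD(\cH(A)) = \Omega(n^2/2^{5\sqrt{\log n}})$, $\sR(\cH(A')) = \Omega(n^2/2^{2\sqrt{\log n}})$, and $\sR(\cH(A)) = \Omega(n \log n)$.
\end{lemma}
\begin{proof}
Take a decision tree that learns $\cH(A)$, and run it on the matrix obtained from $A$ by replacing $K$ with zeros. For a leaf $a \in [k]^d$, let $T_a$ be the set of leaves $b$ such that entry $(a,b)$ of the block $K$ is queried. If $|T_a| \leq \lambda e^{-2d}$, then by Lemma~\ref{lem:hide} some $A_{a,g}$ agrees with all the answers. This can happen for at most one $a$, since different $a$ give different matrices. By~\eqref{eq:size} and $4e^2 < 2^5$, the number of queries is at least
\[
(\lambda - 1)\lambda e^{-2d} \geq \frac{n^2}{8\,(4e^2)^d} \geq \frac{n^2}{8 \cdot 2^{5\sqrt{\log n}}}.
\]

Learning $\cH(A')$ includes locating a single 1 among $\lambda^2$ positions. This takes $\Omega(\lambda^2) = \Omega(n^2/4^d)$ randomized queries.

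Finally, $|\cH(A)| \geq n!$ because the columns are distinct. By averaging, a $q$-query randomized learner yields a tree of depth at most $q$ that is correct on two thirds of $\cH(A)$. So $2^q \geq 2 \cdot n!/3$.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:learn-tree}
A hidden member of $\cH(B_d)$ can be learned without error using $O(d^2 k^{d+1})$ queries in expectation.
\end{lemma}
\begin{proof}
We give a recursive algorithm for $\cH(B_h)$. The graph of $B_h$ has $k$ connected components. Each consists of a copy of $B_{h-1}$ together with a \emph{top} row and a \emph{top} column, which are adjacent to all vertices on the other side of the component. (The matrix $B_0$ is empty.) The weight of a row or column strictly decreases with the length of its string, and it equals $h$ exactly for strings of length $h$. These strings make up at least half of each side of each component.

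To find a new component, read random columns outside the components already found until one has weight $h$. Then read the $h$ rows adjacent to it. These correspond to its prefixes, so the heaviest is the top row, and the lightest has weight $h$. Read the $h$ columns adjacent to the lightest row. The heaviest of these is the top column. The top row and top column reveal the vertex set of the component. Remove them, and recurse on the rest of the component.

Finding a component takes $O(h)$ rows and columns in expectation, each of length at most $2k^h$. The expected cost $c_h$ thus satisfies $c_h \leq O(hk^{h+1}) + kc_{h-1}$ with $c_0 = 0$. This gives $c_d = O(d^2k^{d+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two-sided}]
The lower bounds are given by Lemma~\ref{lem:two-lower}. The algorithms for $\cH(A)$ and $\cH(A')$ differ only in the last of the following steps.
\begin{enumerate}
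    \item Sample $O(\log n)$ entries of every row and column, and assign it to a group according to the observed fraction of ones. By Hoeffding's inequality and a union bound, all assignments are correct with probability at least $0.99$. Assume that they are. The constant blocks are then known.
    \item Read $\rho + 10$ random rows and $\rho + 10$ random columns of the block $P$. A random nonzero vector lies in a given hyperplane with probability less than $1/2$. So, except with probability $2^{-9}$, the vectors indexing the chosen rows span $\mathbb{F}_2^\rho$, and so do those indexing the chosen columns. Each row of the block is then the unique vector in the span of the chosen rows that has the observed entries in the chosen columns. This step costs $O(n \log n)$ queries.
    \item Learn the two blocks $B_d$ using Lemma~\ref{lem:learn-tree}. By~\eqref{eq:size}, the expected cost is $O(d^2 2^d \lambda) = O(n \log n)$.
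    \item For $\cH(A)$, query random entries of the block $K$ until a 1 is found, and then read its row. The block has at least $N/4$ ones, so the expected cost is $O(N)$. For $\cH(A')$, find the single 1 in this block by Grover search~\cite{Gro96}, with $O(N)$ quantum queries and error probability at most $0.01$.
\end{enumerate}
Stop the algorithm after $Cn \log n$ queries. If $C$ is a large enough constant, Markov's inequality shows that the total error probability is below $1/3$.
\end{proof}

\section{Conclusions}\label{sec:conc}
For column permutations of a matrix with distinct columns, the edge query complexity is now determined up to a constant factor in all three models. The constants in our lower bounds are large, and we have not tried to optimize them. It would be interesting to know the supremum of $\Tree(A)/\sR(\cC(A))$ over such matrices.

We have not determined the deterministic complexity of half graphs with both sides permuted. Theorem~\ref{thm:two-sided} shows that an $O(n \log n)$ bound cannot follow from twin-freeness and the randomized bound alone. Nor is it enough to add that both one-sided problems are easy: by Theorem~\ref{thm:classical}, the matrix $A$ of Section~\ref{sec:two-sided} has $\sD(\cC(A)) = O(n \log n)$ and $\sD(\cC(A^\top)) = O(n \log n)$. We do not know whether the loss of $2^{O(\sqrt{\log n})}$ is necessary. Is there a twin-free $n \times n$ matrix with $\sR(\cH(A)) = O(n \log n)$ and $\sD(\cH(A)) = \Omega(n^2)$?

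\appendix

\section{Ruling out an extension to repeated columns}\label{app:twins}
We show that randomness can save more than a constant factor in learning $\cC(A)$ once a single column is allowed to occur many times.

\begin{lemma}
For infinitely many $n$ there is an $n \times n$ 0-1 matrix $A$, whose nonzero columns are distinct, with $\sD(\cC(A)) = \Omega(n \log\log n)$ and $\sR(\cC(A)) = O(n \log\log\log n)$.
\end{lemma}
\begin{proof}
Let $r$ be large, and let $n = 2^{4^r}$. A \emph{point} is a nonzero vector of $\mathbb{F}_2^{2r}$. A set of points is \emph{thin} if it contains fewer than $(2^r-1)/r$ points from each $r$-dimensional subspace. A \emph{test} is either a thin set, or a \emph{linear} test $\{x : \langle a,x \rangle = 1\}$ with $a \in \mathbb{F}_2^{2r}$. No $r$ tests cover all the points: the linear ones miss some $r$-dimensional subspace, and the thin ones cannot cover its $2^r - 1$ points. Let $A$ be the incidence matrix of tests (rows) and points (columns), padded to size $n \times n$ with zero rows and zero columns.

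For the deterministic bound, answer 0 to a query whenever some matrix in $\cC(A)$ agrees with this answer and all earlier ones. When a correct algorithm stops, exactly one matrix $M$ is consistent with the answers. Suppose that a zero column $j$ of $M$ has received at most $r$ queries. The corresponding tests miss some point, which lies in some column $j'$ of $M$. Swap these two columns to get $M' \neq M$, and consider the first answer that contradicts $M'$. It is not in column $j$, where both matrices have 0 in every queried position. So it is in column $j'$, where $M'$ is zero, and the answer was 1. But $M'$ was consistent up to that moment, so our rule would have answered 0. Hence every zero column receives more than $r$ queries, and $\sD(\cC(A)) \geq (n - 4^r) r$.

For the randomized bound, query $\lceil \log(6r) \rceil$ linear tests in each column, choosing every vector $a$ independently and uniformly. Whenever a column shows a 1, identify its point with $2r$ further queries. The algorithm now knows the set $S$ of points that it has missed. Points belong to $S$ independently, each with probability at most $1/(6r)$. We use the Chernoff bound $\Pr[\xi \geq t] \leq 2^{-t}$, which holds for a sum $\xi$ of independent indicator variables when $t \geq 6\,\mathbb{E}[\xi]$. There are at most $2^{2r^2}$ subspaces of dimension $r$, so $S$ fails to be thin with probability at most $2^{2r^2 - (2^r-1)/r} = o(1)$. If $S$ is thin, read the row indexed by $S$. This locates all the remaining nonzero columns, which are then identified as before. The total cost is $O(n \log r + r4^r)$. Since $r = \frac12 \log\log n$, both bounds follow.
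\end{proof}

\end{document}
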